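# A short convergence proof for iterative parameter choice by the discrepancy principle

Claude

*Autonomous unpublished manuscript*

The subject of this note is the two-parameter algorithm for the discrepancy equation in nonsmooth Tikhonov regularization. Jin, Zhao and Zou stated that, if the equation has a unique solution and the initial residual exceeds the noise level, then the iterates either stop with a residual at most that level or decrease strictly to the solution. We derive this from one algebraic identity, which solves each step in closed form. No continuity of the residual and no sign condition on the model parameters is needed. As printed, the algorithm may meet an undefined step or an equation with two roots. We therefore specify the step in these two cases, and show by an example that this is necessary. All other steps are unchanged. For a quadratic fidelity and a power of a seminorm as penalty, we also verify uniqueness directly.

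*Keywords:* discrepancy principle; model function; monotone convergence; uniqueness; Tikhonov regularization.

## 1. Introduction

Let $K:X\to Y$ be a bounded linear operator between real Banach spaces, and consider the inverse problem $Kx=y^\delta$ with noisy data $y^\delta$. Tikhonov regularization approximates its solution by a minimizer $x_\eta$ of

$$J_\eta(x)=\phi(x)+\eta\psi(x),\qquad \eta>0, \tag{1.1}$$

where $\phi(x)=\phi(x,y^\delta)$ is the fidelity and $\psi$ is the penalty. Given a noise level $\delta^2>0$, the discrepancy principle (Morozov, 1966) selects $\eta$ from

$$\phi(x_\eta)=\delta^2. \tag{1.2}$$

Each evaluation of the left-hand side costs one minimization of (1.1). Model function methods save work by fitting a simple function to the minimal value of $J_\eta$. They go back to Ito & Kunisch (1992) and Kunisch & Zou (1998). For the $L^2$–$L^2$ model, Xie & Zou (2002) introduced a relaxed equation and proved global convergence. Jin *et al.* (2012) extended this two-parameter algorithm (TPA) to nonsmooth models. Their Theorem 3.5, on its monotone convergence, is the result proved here.

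Jin *et al.* omit the proof and refer to Xie & Zou (2002), which is the only earlier proof known to us. As we recall that argument (we have not rechecked it against the original), it obtains each iterate from the monotonicity of the model residual. It then uses continuous dependence on $\eta$ to pass to the limit in the two model parameters, the model residual and the relaxation constant. The model residual is monotone when a model parameter $t_k$ is positive. This is automatic for the $L^2$–$L^2$ model, but it already fails for a scalar $\ell^1$ penalty.

Our proof rests on the observation that the relaxed equation is simply

$$\rho_k=\Big|1+\theta_k\Big(\frac{\eta_k}{\eta_{k+1}}-1\Big)\Big|,$$

where $\theta_k$ is bounded and $\rho_k$ is a normalized residual that equals $1$ exactly when (1.2) holds. This equation can be solved by inspection. It also shows that $\rho_k\to1$ as soon as the iterates have a positive limit. No limit of the model has to be identified, and both signs of $t_k$ are treated at once. Linearizing a residual equation by reciprocals and square roots is a classical device; see Reinsch (1971) and Moré & Sorensen (1983). Jin *et al.* (2012) also use the variable $\eta^{-1}$ in their secant method.

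Section 2 treats monotonicity and uniqueness for (1.2). Section 3 contains the convergence proof, which uses only Lemma 2.2 from Section 2. Section 4 shows why the printed algorithm has to be completed.

## 2. Properties of the discrepancy equation

We work under the following conditions, which are weaker than those of Jin *et al.* (2012).

ASSUMPTIONS 2.1 The functionals $\phi$ and $\psi$ are non-negative, and

(a) $J_\eta$ has a minimizer for every $\eta>0$;

(b) some $\tilde x\in X$ satisfies $\psi(\tilde x)=0$ and $\phi(\tilde x)<\infty$.

For each $\eta$ we fix an arbitrary minimizer $x_\eta$. The first lemma is classical (Tikhonov & Arsenin, 1977).

LEMMA 2.2 If $0<\mu<\eta$, then $\phi(x_\mu)\le\phi(x_\eta)$.

*Proof.* Add $\eta J_\mu(x_\mu)\le\eta J_\mu(x_\eta)$ and $\mu J_\eta(x_\eta)\le\mu J_\eta(x_\mu)$. The penalties cancel, leaving $(\eta-\mu)(\phi(x_\eta)-\phi(x_\mu))\ge0$. □

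The convergence theorem assumes that (1.2) has a unique solution. For quadratic fidelities, Jin *et al.* (2012, Theorem 2.4 and Corollary 2.6) obtain uniqueness by characterizing the minimizers through duality mappings. The rest of this section recovers these results by the elementary perturbation argument that Meyer (2001) used for total variation. Optimality conditions for powers of seminorms also appear in Bungert & Burger (2019, Theorem 2.3).

THEOREM 2.3 Let $Y$ be a Hilbert space, $\phi(x)=\frac12\|Kx-y^\delta\|^2$ and $\psi(x)=\frac1p|x|^p$, where $|\cdot|$ is a seminorm and $p\ge1$. Write $g=K^*(y^\delta-Kx)$. Then $x$ minimizes $J_\eta$ if and only if, with the convention $0^0=1$,

$$\langle g,x\rangle=\eta|x|^p\quad\text{and}\quad\langle g,h\rangle\le\eta|x|^{p-1}|h|\ \text{ for all }h\in X. \tag{2.1}$$

Suppose further that $|\cdot|=\|\cdot\|_X$ and $K^*y^\delta\ne0$. Put $\eta^*=\|K^*y^\delta\|_{X^*}$ if $p=1$, and $\eta^*=\infty$ if $p>1$. For $\eta\ge\eta^*$ the only minimizer is $0$. For $\eta<\eta^*$ the minimizers are nonzero, and they are exactly the solutions of

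$$\langle g,x\rangle=\eta\|x\|_X^p,\qquad\|g\|_{X^*}=\eta\|x\|_X^{p-1}.$$

*Proof.* Expanding the square gives

$$J_\eta(x+sh)-J_\eta(x)=\tfrac{s^2}{2}\|Kh\|^2-s\langle g,h\rangle+\tfrac\eta p\big(|x+sh|^p-|x|^p\big).$$

Let $x$ be a minimizer. For $h=x$ the derivative at $s=0$ vanishes, which is the first relation in (2.1). For the second, use $|x+sh|\le|x|+s|h|$, divide by $s>0$ and let $s\to0$. Conversely, (2.1) and the convexity of $r\mapsto r^p$ give

$$\langle g,h\rangle=\langle g,x+h\rangle-\eta|x|^p\le\eta|x|^{p-1}\big(|x+h|-|x|\big)\le\tfrac\eta p\big(|x+h|^p-|x|^p\big),$$

so the expansion is non-negative at $s=1$.

In the norm case the second relation reads $\|g\|_{X^*}\le\eta\|x\|_X^{p-1}$. Hence $0$ is a minimizer exactly when $\eta\ge\eta^*$, while for $x\neq0$ the first relation forces equality. Finally, let $\eta\ge\eta^*$, so that $p=1$. Any minimizer satisfies

$$\eta\|x\|_X=\langle y^\delta,Kx\rangle-\|Kx\|^2\le\eta\|x\|_X-\|Kx\|^2.$$

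Thus $Kx=0$, and the equality then gives $x=0$. □

COROLLARY 2.4 Let $\phi$ and $\psi$ be as in the first part of Theorem 2.3. A solution $\eta$ of (1.2) is unique if $\psi(x_\eta)>0$, which in the norm case means $\eta<\eta^*$. It is also unique if $\phi(x_{\eta_0})>\delta^2$ for some $\eta_0$.

*Proof.* Let $\mu\ne\eta$ be another solution. The fidelities of $x_\mu$ and $x_\eta$ agree, so by minimality their penalties agree too. Hence $x_\eta$ minimizes both $J_\eta$ and $J_\mu$, and (2.1) gives $\eta|x_\eta|^p=\mu|x_\eta|^p$. Therefore $\psi(x_\eta)=0$, and $\phi(x_{\eta_0})\le J_{\eta_0}(x_\eta)=\delta^2$ for every $\eta_0$. □

## 3. Numerical algorithm

We return to general $\phi$ and $\psi$ satisfying Assumptions 2.1.

### 3.1 *Value function*

The value function $F(\eta)=\min_xJ_\eta(x)$ is nondecreasing and bounded above by $\phi(\tilde x)$. Put $\phi^\infty=\lim_{\eta\to\infty}F(\eta)$, so that $F\le\phi^\infty$. The proof needs nothing more about $F$.

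REMARK 3.1 To match our notation with that of Jin *et al.* (2012), note the standard inequality

$$F(\mu)\le J_\mu(x_\eta)=F(\eta)+(\mu-\eta)\psi(x_\eta).$$

Exchanging $\mu$ and $\eta$ places the difference quotient of $F$ between $\psi(x_\mu)$ and $\psi(x_\eta)$. So $F'(\eta)=\psi(x_\eta)$ under their standing assumption that $\psi(x_\eta)$ is continuous, as in their Theorem 3.3. Taking $\mu=\eta/2$ gives $\eta\psi(x_\eta)\le2(F(\eta)-F(\eta/2))\to0$ as $\eta\to\infty$. Hence $\phi^\infty$ is also the limit of $\phi(x_\eta)$.

### 3.2 *The two-parameter algorithm*

Fix $\hat\alpha\in[0,1)$. Write $\phi_k=\phi(x_{\eta_k})$, $\psi_k=\psi(x_{\eta_k})$ and $F_k=F(\eta_k)=\phi_k+\eta_k\psi_k$, and suppose that $\phi_k>\delta^2$. The TPA uses the model

$$m_k(\eta)=\phi^\infty+\frac{c_k}{t_k+\eta},\qquad c_k=-\frac{(\phi^\infty-F_k)^2}{\psi_k},\qquad t_k=\frac{\phi^\infty-F_k}{\psi_k}-\eta_k,$$

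which has value $F_k$ and slope $\psi_k$ at $\eta_k$. The model residual $G_k(\eta)=m_k(\eta)-\eta m_k'(\eta)$ therefore satisfies $G_k(\eta_k)=\phi_k$. The next iterate is obtained from the relaxed equation

$$G_k(\eta)+\alpha_k\big(G_k(\eta)-\phi_k\big)=\delta^2,\qquad\alpha_k=\frac{G_k(0)-\hat\alpha\delta^2}{\phi_k-G_k(0)}. \tag{3.1}$$

We call step $k$ *regular* if $\psi_k$, $c_k$ and $t_k$ are nonzero. At any other step, either these formulas divide by zero, or the left-hand side of (3.1) is the constant $\hat\alpha\delta^2$ and there is no root. Define the normalized residual

$$\rho_k=\left(\frac{\phi_k-\hat\alpha\delta^2}{\delta^2-\hat\alpha\delta^2}\right)^{1/2}>1.$$

**Algorithm 1** Two-parameter algorithm. Given $\eta_0>0$, do the following for $k=0,1,\dots$

1. Compute $x_{\eta_k}$, and stop if $\phi_k\le\delta^2$.
2. At a regular step, let $\eta_{k+1}$ be the smallest positive root of (3.1).
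3. At any other step, put $\eta_{k+1}=\eta_k/\rho_k$.

The word "smallest" and line 3 are our only additions to the update of Jin *et al.* (2012). Whenever their rule determines an iterate, Algorithm 1 produces the same one.

THEOREM 3.2 Let Assumptions 2.1 hold, let (1.2) have a unique solution $\eta^\dagger>0$, and let $\phi(x_{\eta_0})>\delta^2$. Then Algorithm 1 is well defined. Either it stops at some $\eta_k$ with $\phi(x_{\eta_k})\le\delta^2$, or it generates an infinite, strictly decreasing sequence that converges to $\eta^\dagger$.

*Proof.* Consider a regular step. Substituting $\alpha_k$ turns (3.1) into

$$G_k(\eta_k)-G_k(0)=\rho_k^2\,\big(G_k(\eta)-G_k(0)\big).$$

The increment of $G_k$ is a multiple of a square:

$$G_k(\eta)-G_k(0)=c_k\left(\frac{t_k+2\eta}{(t_k+\eta)^2}-\frac1{t_k}\right)=-\frac{c_k}{t_k}\left(\frac{\eta}{t_k+\eta}\right)^2.$$

So (3.1) says that $\rho_k=\Big|\dfrac{\eta_k(t_k+\eta)}{\eta(t_k+\eta_k)}\Big|$. With $\eta=\eta_k/(1+s)$, this is

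$$\rho_k=|1+\theta_ks|,\qquad\theta_k=\frac{t_k}{t_k+\eta_k}=1-\frac{\eta_k\psi_k}{\phi^\infty-F_k}. \tag{3.2}$$

Since $\rho_k>1$ and $\theta_k\neq0$, equation (3.2) has exactly one positive root, namely $s_k=(\rho_k-\operatorname{sgn}\theta_k)/|\theta_k|$. Thus $\eta_{k+1}=\eta_k/(1+s_k)$ is well defined and lies in $(0,\eta_k)$. Line 3 is the same update with $\theta_k:=1$.

The numbers $\theta_k$ are bounded. Indeed, if $j$ is the first regular index, then every regular $k$ satisfies $\eta_k\psi_k\le F_k\le F_j<\phi^\infty$, and so $0\le1-\theta_k\le F_j/(\phi^\infty-F_j)$.

Suppose now that the algorithm never stops. Then $\phi_k>\delta^2$ for all $k$, so $\eta_k>\eta^\dagger$ by Lemma 2.2. Hence $\eta_k$ decreases to a limit $\bar\eta\ge\eta^\dagger>0$, and $s_k=\eta_k/\eta_{k+1}-1\to0$. It follows that $\rho_k=|1+\theta_ks_k|\to1$, that is, $\phi_k\to\delta^2$. By Lemma 2.2 again,

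$$\delta^2=\phi(x_{\eta^\dagger})\le\phi(x_{\bar\eta})\le\phi_k\to\delta^2.$$

So $\bar\eta$ solves (1.2), and uniqueness gives $\bar\eta=\eta^\dagger$. □

REMARK 3.3 Instead of unique solvability, assume only that the set $\{\eta>0:\phi(x_\eta)\le\delta^2\}$ is nonempty, and let $\hat\eta$ be its supremum. In an infinite run, the same proof gives $\bar\eta\ge\hat\eta>0$, $\phi_k\to\delta^2$ and $\phi(x_{\bar\eta})\le\delta^2$. Hence $\bar\eta=\hat\eta$. This applies to models with a discontinuous residual, such as $L^1$–TV, which lies outside the theory of Jin *et al.* (2012).

## 4. Examples and discussions

### 4.1 *Example 1: both additions are needed*

Let $X=Y=\mathbb R$, $\phi(x)=\frac12(x-1)^2$, $\psi(x)=|x|$ and $\delta^2=\frac1{50}$. Then $x_\eta=\max(1-\eta,0)$ and $\eta^\dagger=\frac15$. Every $\eta_0>\frac15$ satisfies the hypotheses of Jin *et al.* (2012, Theorem 3.5). For $\eta_0<1$ we have $\phi^\infty-F_0=\frac12(1-\eta_0)^2$ and $t_0=\frac12(1-3\eta_0)$.

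- If $\eta_0\ge1$, then $\psi_0=0$ and the model is undefined.
- If $\eta_0=\frac13$, then $t_0=0$ and $G_0(0)$ is undefined.
- If $\eta_0=\frac45$ and $\hat\alpha=0$, then $\rho_0=4$ and $\theta_0=-7$. By (3.2), the relaxed equation has the two roots $\frac7{15}$ and $\frac75$, and only the first is below $\eta_0$.

Read literally, the claim that the printed algorithm is well defined is therefore false. Some rule for the nonregular steps must be supplied, and the asserted monotonicity forces our choice of root.

### 4.2 *Example 2: neither addition is used*

Consider the norm case of Theorem 2.3 with $p\ge2$, which includes the $L^2$–$L^2$ model. Here $x_\eta\ne0$, and so $Kx_\eta\neq0$ by (2.1). Since $x_\eta\to0$ as $\eta\to\infty$, we have $\phi^\infty=\frac12\|y^\delta\|^2$. The first relation in (2.1) now yields

$$\psi_kt_k=\phi^\infty-\phi_k-2\eta_k\psi_k=\tfrac12\|Kx_{\eta_k}\|^2+(p-2)\eta_k\psi_k>0.$$

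Every step is thus regular, with $0<\theta_k<1$. The second root $s=-(\rho_k+1)/\theta_k$ of (3.2) is less than $-1$ and corresponds to a negative $\eta$. So (3.1) has exactly one positive root, and Theorem 3.2 applies to the algorithm as printed.

## 5. Concluding remarks

The relaxed equation of the TPA reduces to $\rho_k=|1+\theta_ks|$. Once the undefined and ambiguous steps are specified, this relation gives the existence of the iterates and their strict decrease. Together with the monotonicity of the residual and of the value function, it also identifies the limit of every infinite run. As in the original theorem, a run that stops is only guaranteed to satisfy $\phi(x_{\eta_k})\le\delta^2$. The secant phase of the hybrid method of Jin *et al.* (2012) is not analysed here.
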